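# How Many Variables Does an Exact Low Rank Model for Spectral Compressed Sensing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double Hankel model of Yang and Wu describes $N$ samples of $K$ undamped sinusoids with $2N$ real variables, but it admits poles off the unit circle. They asked for a model that excludes such poles and keeps the number of variables low. We settle this question to within one variable for models built from a convex semialgebraic cone and rank constraints on matrices that are linear in the variables and have rank at most one for a single sinusoid. For $2\le K\le N-1$, every exact model has at least $2N+K$ variables. A model with fewer admits a signal that requires $N$ undamped sinusoids. We construct an exact semidefinite model with $2N+K$ variables for odd $K$ and $2N+K+1$ for even $K$, compared with about $3N$ for the Hankel-Toeplitz model. For $2\le K\le N/2$, if the model must consist of a single low rank positive semidefinite matrix, the optimum is $2N+\Theta(K+\sqrt N)$. In dimension $d$, with $K\ge2$ and at least $2K$ samples along each axis, we determine the number of auxiliary variables to within a factor of two.

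## I. Introduction

Spectral compressed sensing estimates a superposition of a few undamped sinusoids from incomplete or noisy samples. With $\mathbf a(z)=[1,z,\dots,z^{N-1}]^T$, the candidate signals of order $K$ form the set

$$S_0(K)=\Big\{\sum_{k=1}^K s_k\,\mathbf a(z_k):\ s_k\in\mathbb C,\ |z_k|=1\Big\}\subseteq\mathbb C^N. \tag{1}$$

Many methods replace the constraint $\mathbf y\in S_0(K)$ by rank and positive semidefinite (PSD) constraints on structured matrices. Such a model is *exact* if it admits the signals in (1) and no others.

The PSD-Toeplitz model [2], [3] is exact and has about $4N$ real variables. The Hankel model [4] has only the $2N$ real variables in $\mathbf y$, but it ignores the condition $|z_k|=1$. Yang and Wu [1] introduced the double Hankel model, which also has $2N$ variables. Apart from degenerate cases, its poles can leave the unit circle only in pairs $\{z,z^\star\}$, where $z^\star=1/\bar z$.

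Yang and Wu measure the complexity of a model by its number of real variables [1, Table I]. Their conclusion asks for models that rule out the pairs while keeping this complexity low. The Hankel-Toeplitz model was later proved exact [6], and it has $3N$ variables for odd $N$. We know of no earlier exact model with fewer variables, and of no earlier lower bound above $2N$.

### A. Main Contributions of This Paper

Our results concern the models of Definition 1 below, which include the four just mentioned. Variables other than $\mathbf y$ are called *auxiliary*.

The first contribution is a lower bound (Theorem 1). For $2\le K\le N-1$, an exact model needs at least $K$ auxiliary variables, whatever the number and sizes of its matrices. With fewer, it admits at order $K$ a signal that lies outside the closure of $S_0(N-1)$. In particular, the double Hankel model cannot be made exact by adding further constraints of this kind on $\mathbf y$ alone.

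The second contribution is an exact model with $2\lfloor K/2\rfloor+1$ auxiliary variables (Theorem 2). For $2\le K\le N-1$, the minimum complexity is therefore exactly $2N+K$ when $K$ is odd, and is $2N+K$ or $2N+K+1$ when $K$ is even. The model uses at most $N$ small rank constraints and a linear matrix inequality (LMI) of size $O(KN^2)$. We make no claim about the speed of algorithms for it.

The third contribution concerns models that consist of one low rank PSD matrix, the format used by factorization algorithms such as [7]. For $2\le K\le N/2$, their minimum number of auxiliary variables is $\Theta(K+\sqrt N)$ (Theorem 3).

Finally, in dimension $d$, with $K\ge2$ and at least $2K$ samples along each axis, the minimum number of auxiliary variables lies between $(d+1)\lfloor K/2\rfloor$ and $2d\lfloor K/2\rfloor+1$ (Theorem 4).

### B. Related Work

The closest earlier work is on the Hankel-Toeplitz block matrix. It appears in [5], is proved in [6] to describe $S_0(K)$ for $K<(N+1)/2$, and is equipped with a provably convergent algorithm in [7]. Our construction starts from short windows of this matrix. The size of the convex atomic norm program is reduced in [8] by exploiting the sampling pattern, which is a different question. The theory of lifts of convex sets [9] does not apply directly, because $S_0(K)$ is nonconvex and its convex hull is $\mathbb C^N$.

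Several ingredients have precedents.

- Proposition 1 is an instance of the fact that linear rank conditions extend to complex secant varieties [10].
- Lemma 1 is a circle analogue of the fact that a binary form of complex rank two can have maximal real rank [11].
- The parameter count in Lemma 2 resembles those for neighborly embeddings [12].
- The proof of Theorem 2 borrows from flat extension theory [13] the idea of propagating the kernel of a moment matrix. It ends with the classical unitary extension argument for the trigonometric moment problem [14].
- The model in Theorem 3 combines the two-Toeplitz matrix used for 2-D signals in [15] with the two-scale indexing of nested arrays [16].

### C. Notation and Organization

Samples are indexed from $0$ to $N-1$, and $i=\sqrt{-1}$. The conjugate, transpose and conjugate transpose of $\mathbf A$ are $\overline{\mathbf A}$, $\mathbf A^T$ and $\mathbf A^H$. The relation $\mathbf A\ge\mathbf 0$ means that $\mathbf A$ is Hermitian PSD. For integers $u\le v$, $[u,v]$ is the set of integers from $u$ to $v$. A set is semialgebraic if it is a finite union of sets defined by finitely many real polynomial equations and inequalities.

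Section II defines the class of models. Section III proves the lower bound, and Section IV presents the new model. Sections V and VI treat single-matrix models and higher dimensions. Section VII concludes, and the Appendix proves Theorem 2.

## II. Low Rank Optimization Models

### A. A General Class of Models

**Definition 1.** A *model with $p$ auxiliary variables* consists of a convex semialgebraic cone $\mathcal C\subseteq\mathbb C^N\times\mathbb R^p$ and finitely many real-linear maps $\mathcal B_\ell$ from $\mathbb C^N\times\mathbb R^p$ to complex matrices of arbitrary sizes. At order $K$ it admits the signals

$$S(K)=\big\{\mathbf y:\ \exists\,\mathbf t\in\mathbb R^p,\ (\mathbf y,\mathbf t)\in\mathcal C,\ \operatorname{rank}\mathcal B_\ell(\mathbf y,\mathbf t)\le K\ \text{for all }\ell\big\}.$$

We require that a single sinusoid be admitted at order one:

$$S_0(1)\subseteq S(1). \tag{2}$$

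The model is *exact at order $K$* if $S(K)=S_0(K)$. It is *semidefinite* if $\mathcal C$ is defined by LMIs in $(\mathbf y,\mathbf t)$ with no further variables. Its *complexity* is $2N+p$.

Since $\mathcal C$ is closed under addition and rank is subadditive, (2) gives $S_0(K)\subseteq S(K)$ for all $K$. The cone and the maps may be designed for one particular order.

The cone need not be closed, and it may be the projection of a semidefinite cone. Thus Theorem 1 holds even if variables that occur only in the convex constraints are free of charge. All our constructions are semidefinite, so every variable in them is counted.

Some link between rank and order, such as (2), is needed for the question to be meaningful. Every semialgebraic set is the projection of a hypersurface in one more dimension [17], and every polynomial is the determinant of an affine matrix [18]. One auxiliary variable would therefore suffice if affine matrices and arbitrarily large rank bounds were allowed.

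### B. Previous Models

Let $\mathcal H\mathbf y$ be a Hankel matrix formed from $\mathbf y$, let $\mathbf T$ be a variable Hermitian Toeplitz matrix with diagonal entry $t_0$, and let $\mathbf J_1,\mathbf J_2$ be reversal matrices.

The Hankel and double Hankel models have $p=0$ and $\mathcal C=\mathbb C^N$. They bound the ranks of $\mathcal H\mathbf y$ and $[\mathcal H\mathbf y\,|\,\mathbf J_1\overline{\mathcal H\mathbf y}\mathbf J_2]$, respectively. The PSD-Toeplitz and Hankel-Toeplitz models impose, respectively,

$$\begin{bmatrix}t_0&\mathbf y^H\\ \mathbf y&\mathbf T\end{bmatrix}\ge\mathbf 0\qquad\text{and}\qquad\begin{bmatrix}\mathbf T&\mathcal H\mathbf y\\ (\mathcal H\mathbf y)^H&\overline{\mathbf T}\end{bmatrix}\ge\mathbf 0.$$

The former bounds the rank of $\mathbf T$ and has $p=2N-1$. The latter, for odd $N$ and square $\mathcal H\mathbf y$, bounds the rank of the whole matrix and has $p=N$. All four satisfy Definition 1.

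## III. Lower Bound on Model Complexity

### A. Models Without Auxiliary Variables

We first observe that the pairs of poles found in [1] occur in every model of complexity $2N$.

**Proposition 1.** *If $p=0$, then $S(K)$ contains every signal with $K$ nonzero poles in which the poles off the unit circle occur in pairs $\{z,z^\star\}$.*

*Proof:* The cone contains all sums of sinusoids, so $\mathcal C=\mathbb C^N$. Write $\mathcal B_\ell(\mathbf y)=\mathcal B'(\mathbf y)+\mathcal B''(\overline{\mathbf y})$ with complex-linear $\mathcal B',\mathcal B''$, and put

$$\Psi(s,s',z)=s\,\mathcal B'(\mathbf a(z))+s'\,\mathcal B''(\mathbf a(1/z)).$$

By (2), the $2\times2$ minors of $\Psi$ vanish when $s'=\bar s$ and $|z|=1$. They are Laurent polynomials, so they vanish identically. Hence

$$\mathcal B_\ell\big(s\,\mathbf a(z)+s'\mathbf a(z^\star)\big)=\Psi(s,\overline{s'},z)+\Psi(s',\bar s,z^\star)$$

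has rank at most two. Subadditivity of rank gives the claim. ∎

### B. Models With Auxiliary Variables

**Theorem 1.** *Let $2\le K\le N-1$. For every model with $p<K$ auxiliary variables, $S(K)$ contains a signal*

$$y_j=e^{ij\alpha}\big(\cosh(j\beta)-\kappa\big),\qquad \alpha,\beta\in\mathbb R,\quad \beta\ne0,\quad \kappa\in\{0,1\}. \tag{3}$$

*This signal is not in the closure of $S_0(N-1)$. In particular, a model that is exact at order $K$ has complexity at least $2N+K$.*

Every signal belongs to $S_0(N)$, so (3) has the largest possible order.

The proof uses cancelling pairs of sinusoids. The sum $\mathbf a(z)-\mathbf a(z)$ is the zero signal, but it leaves a trace in the auxiliary variables. If there are too few of these variables, a frequency can move while the trace stays fixed. The convex constraint then cannot prevent that frequency from becoming complex.

We first show that (3) has maximal order.

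**Lemma 1.** *For $N\ge2$, no signal of the form (3) is in the closure of $S_0(N-1)$.*

*Proof:* By modulation we may take $\alpha=0$. Each $\mathbf y\in S_0(N-1)$ satisfies $\sum_jg_jy_j=0$ for some polynomial

$$g(z)=\sum_jg_jz^j=\prod_{k=1}^{N-1}(z-e^{i\omega_k}),\qquad \omega_k\in\mathbb R.$$

These polynomials form a compact set, so the same holds in the closure. For (3), the equation reads $g(e^\beta)+g(e^{-\beta})=2\kappa g(1)$.

Put $\rho=(N-1)/2$. For real $x$ we have $g(e^x)=\gamma e^{\rho x}h(x)$, where $\gamma\neq0$ is a constant and

$$h(x)=\prod_{k=1}^{N-1}\sin\frac{\omega_k+ix}{2}.$$

Since $h(-\beta)=\overline{h(\beta)}$, we obtain

$$e^{\rho\beta}h(\beta)+e^{-\rho\beta}\,\overline{h(\beta)}=2\kappa h(0).$$

The right side is real, so $h(\beta)$ is real and $\cosh(\rho\beta)h(\beta)=\kappa h(0)$. This gives $|h(\beta)|\le|h(0)|$. But the identity $|\sin(x+ix')|^2=\sin^2x+\sinh^2x'$ gives $|h(\beta)|>|h(0)|$, a contradiction. ∎

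The next lemma is stated for $d$-way arrays, for use in Section VI. For $\theta\in\mathbb R^d$, let $\mathbf a_\theta$ be the array with entries $e^{i\,j\cdot\theta}$, where $j\in\prod_{r=1}^d[0,N_r-1]$. The set (1) and Definition 1 carry over with $\mathbf a_\theta$ in place of $\mathbf a(z)$. The analogue of (3) is

$$y_j=e^{i\,j\cdot\alpha}\big(\cosh(j\cdot\beta)-\kappa\big),\qquad \alpha,\beta\in\mathbb R^d,\quad\beta\ne0,\quad\kappa\in\{0,1\}. \tag{4}$$

**Lemma 2.** *Let $n\ge1$. If $p<(d+1)n$, then $S(2n)$ contains a signal of the form (4). If $p\le(d+1)n$, then $S(2n+1)$ contains one.*

*Proof:* Assume $p\le(d+1)n$.

*Step 1: cancelling pairs.* We use two standard facts. A semialgebraic set that projects onto $\mathbb R^d$ contains the graph of a semialgebraic map on $\mathbb R^d$ [19, Ch. 6]. Such a map is real analytic on some nonempty open set [20, Chs. 2 and 8].

The entries of $\mathbf a_\theta$ are rational in the tangents of the half-angles. By (2) and these facts, there are an open box $\Theta\subset\mathbb R^d$ and real analytic maps

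$$F_\pm(\theta)=\big(\pm\mathbf a_\theta,\ \mathbf t^\pm(\theta)\big)\in\mathcal C,\qquad\theta\in\Theta,$$

with $\operatorname{rank}\mathcal B_\ell(F_\pm(\theta))\le1$ for all $\ell$. Put $\tau=\mathbf t^++\mathbf t^-$. On the connected domain $(0,\infty)^n\times\Theta^n$, of dimension $(d+1)n$, define

$$Q=\sum_{k=1}^nc_k\big(F_+(\theta_k)+F_-(\theta_k)\big)=\Big(\mathbf 0,\ \sum_{k=1}^nc_k\tau(\theta_k)\Big)\in\mathcal C. \tag{5}$$

*Step 2: continuation to a complex frequency.* For $q\in\mathcal C$, let

$$V_q=\{x:\ q+\delta x\in\mathcal C\text{ and }q-\delta x\in\mathcal C\text{ for some }\delta>0\}.$$

By convexity, $V_q$ is a real subspace, and $q+x\in\mathcal C$ for all sufficiently small $x\in V_q$. Since $\mathcal C$ is a convex cone,

$$x\in\mathcal C\ \text{ and }\ q-\delta x\in\mathcal C\text{ for some }\delta>0\quad\Longrightarrow\quad x\in V_q. \tag{6}$$

Suppose that $\vartheta(\lambda)$ is an analytic curve in $\Theta$ with

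$$\vartheta'(0)\ne0,\qquad F_+(\vartheta(\lambda))\in V_q\ \text{ for all small real }\lambda. \tag{7}$$

The coefficients of the expansion $F_+(\vartheta(\lambda))=\sum_\nu f_\nu\lambda^\nu$ then lie in $V_q$. For small $\epsilon>0$, so does

$$x_\epsilon=\sum_{\nu\ge0}(-1)^\nu f_{2\nu}\,\epsilon^{2\nu}.$$

For any real-linear map $\mathcal B$ into complex matrices, the function $\mathbf B(\lambda)=\sum_\nu\mathcal B(f_\nu)\lambda^\nu$ is holomorphic near zero, and

$$\mathcal B(x_\epsilon)=\tfrac12\big(\mathbf B(i\epsilon)+\mathbf B(-i\epsilon)\big). \tag{8}$$

If $\mathcal B=\mathcal B_\ell$, the $2\times2$ minors of $\mathbf B(\lambda)$ vanish for real $\lambda$, hence for complex $\lambda$. Both terms in (8) then have rank at most one.

Now apply (8) to the map $(\mathbf y,\mathbf t)\mapsto\mathbf y$. The signal part of $x_\epsilon$ has entries $e^{i\,j\cdot\alpha}\cosh(j\cdot\beta)$, where $\vartheta(\pm i\epsilon)=\alpha\pm i\beta$. Here $\beta=\epsilon\vartheta'(0)+O(\epsilon^3)$ is nonzero for small $\epsilon$.

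*Step 3: the Jacobian of $Q$ has rank less than $(d+1)n$ everywhere.* This is always the case if $p<(d+1)n$. We claim that $Q$ is constant along an analytic curve on which, after relabeling, $\theta_1'(0)\neq0$.

Suppose first that $\tau(\Theta)$ spans a space of dimension at least $n$. By analyticity, the vectors $\tau(\theta_1),\dots,\tau(\theta_n)$ are independent on a dense open subset of the domain. The Jacobian also has its maximal rank on a dense open subset. At a common point, the constant rank theorem gives an analytic curve with nonzero velocity along which $Q$ is constant. If all $\theta_k'(0)$ were zero, then $\sum_kc_k'(0)\tau(\theta_k)=0$, and the whole velocity would vanish. So some $\theta_k'(0)\ne0$.

Otherwise, choose $\theta_2,\dots,\theta_n$ so that their images under $\tau$ span the same space as $\tau(\Theta)$. Start with all $c_k=1$ and move $\theta_1$ along a line. The change in $\tau(\theta_1)$ can be cancelled by small analytic changes of $c_2,\dots,c_n$. This proves the claim.

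Let $q$ be the constant value of $Q$. By (5) and (6), the curve $\vartheta=\theta_1$ satisfies (7). Thus $q+\delta x_\epsilon\in\mathcal C$ for small $\delta>0$. We show that for each $\mathcal B=\mathcal B_\ell$,

$$\operatorname{rank}\mathcal B(q+\delta x_\epsilon)\le2n. \tag{9}$$

Let $r_0=\operatorname{rank}\mathcal B(q)\le2n$. If $r_0\le2n-2$, then (9) follows from (8).

Let $r_0\ge2n-1$. For each small real $\lambda$, (5) gives a factorization $\mathcal B(q)=\mathbf U\mathbf W^T$ in which both factors have $2n$ columns, and the first columns have outer product $c_1(\lambda)\mathbf B(\lambda)$. The factors cannot both have rank greater than $r_0$. Indeed, both would then have full column rank, and their product would have rank $2n>r_0$. So one factor has rank exactly $r_0$.

It follows that either the column space or the row space of $\mathbf B(\lambda)$ lies in the corresponding space of $\mathcal B(q)$. One of these two linear conditions holds on a sequence of nonzero $\lambda$ tending to zero. By the identity theorem, it holds for all small complex $\lambda$. By (8), adding $\delta\mathcal B(x_\epsilon)$ to $\mathcal B(q)$ does not increase the rank, which proves (9).

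After division by $\delta$, the point $q+\delta x_\epsilon$ shows that $S(2n)$ contains (4) with $\kappa=0$.

*Step 4: the Jacobian of $Q$ has rank $(d+1)n$ at some point.* Then $p=(d+1)n$. Let $q$ be the value of $Q$ at this point. By the inverse function theorem, $\mathcal C$ contains a neighborhood of $q$ in $\{\mathbf 0\}\times\mathbb R^p$. For each $\theta\in\Theta$ we therefore have $q-\delta(F_+(\theta)+F_-(\theta))\in\mathcal C$ for some $\delta>0$. Adding $\delta F_-(\theta)$ and using (6) gives $F_+(\theta)\in V_q$.

So (7) holds for the line $\vartheta(\lambda)=\theta_1+\lambda(1,0,\dots,0)$. Since $x_\epsilon-f_0\in V_q$ tends to zero with $\epsilon$, we have

$$q+c_1(x_\epsilon-f_0)\in\mathcal C$$

for small $\epsilon$. Under each $\mathcal B_\ell$, this point replaces one of the $2n$ terms in (5) by two terms of rank at most one. Its rank is thus at most $2n+1$. Its signal part is $c_1$ times (4), with $\alpha=\theta_1$ and $\kappa=1$. ∎

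*Proof of Theorem 1:* Put $d=1$ and $n=\lfloor K/2\rfloor$. The assumption $p<K$ means $p<2n$ for even $K$ and $p\le2n$ for odd $K$. Apply Lemmas 2 and 1. ∎

## IV. New Low Rank Optimization Model

### A. Windowed Hankel-Toeplitz Model

Fix $m\ge1$ with $2m-1\le N$. The auxiliary variables are $t_0\in\mathbb R$ and $t_1,\dots,t_{m-1}\in\mathbb C$, so $p=2m-1$. Put $t_{-n}=\bar t_n$, and define the $m\times m$ matrices $\mathbf T=[t_{u-v}]$ and $\mathbf H_l=[y_{l+u+v}]$, with $u,v\in[0,m-1]$. For every $l\in[0,N-2m+1]$ we impose

$$\mathbf M_l=\begin{bmatrix}\mathbf T&\mathbf H_l\\ \mathbf H_l^H&\overline{\mathbf T}\end{bmatrix}\ge\mathbf 0,\qquad\operatorname{rank}\mathbf M_l\le K. \tag{10}$$

Each $\mathbf M_l$ involves a window of $2m-1$ samples, and all windows share $\mathbf T$. One more LMI couples the windows without introducing variables.

To write it, regard Laurent polynomials in $(\phi,z)$ as functions on the torus $|\phi|=|z|=1$, where $\phi$ stands for the phase of an amplitude. Let $\mathcal P_0$ be the span of the monomials below, and define a linear functional $L$ on $\mathcal P_0$ by

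$$L(z^n)=t_n\quad(|n|<m),\qquad L(\phi z^n)=y_n,\quad L(\overline{\phi z^n})=\bar y_n\quad(0\le n<N).$$

For integer intervals $I,J$, put

$$E(I,J)=\operatorname{span}\big(\{z^{-u}:u\in I\}\cup\{\phi z^v:v\in J\}\big).$$

Then $\mathbf M_l$ is the Gram matrix of the Hermitian form $L(f\bar g)$ on

$$W_l=E\big([0,m-1],\,[l,l+m-1]\big).$$

Let $\mathcal R=\{z^n,\ \phi z^n:|n|\le4N\}$. Let $X$ be the real vector space of families $\xi=(\xi_{l,w})$, indexed by the windows $l$ and by $w\in\mathcal R$, such that $\xi_{l,w}\in W_l$ and

$$\pi(\xi):=\operatorname{Re}\sum_{l,w}\xi_{l,w}\,\bar w\ \in\ \mathcal P_0.$$

The space $X$ depends only on $N$ and $m$. For $\xi\in X$ and $\lambda\in\mathbb R$, the function $\sum_{l,w}|\xi_{l,w}+\lambda w|^2$ belongs to $\mathcal P_0$, because $|\xi_{l,w}|^2\in\mathcal P_0$ and $|w|^2=1$. The coupling constraint is

$$L\Big(\sum_{l,w}|\xi_{l,w}+\lambda w|^2\Big)\ge0\qquad\text{for all }(\xi,\lambda)\in X\times\mathbb R. \tag{11}$$

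The left side is a quadratic form in $(\xi,\lambda)$ whose coefficients are real-linear in $(\mathbf y,\mathbf t)$. So (11) is a single LMI in $(\mathbf y,\mathbf t)$, of size $\dim X+1=O(mN^2)$.

For $\mathbf y=s\,\mathbf a(z_1)$ with $s\neq0$ and $|z_1|=1$, take $t_n=|s|z_1^n$. Then $L(f)=|s|\,f(s/|s|,z_1)$. Hence (11) holds, and (10) holds with rank one. This verifies (2).

### B. Properties

**Theorem 2.** *Let $1\le 2m-1\le N$. The semidefinite model (10)–(11) has $2m-1$ auxiliary variables and is exact at every order $1\le K\le2m-1$.*

The rank constraints produce a null vector in each window. The coupling constraint makes shifts of these vectors null on much longer windows. They can then be used to enlarge a window until it covers all samples, without losing positivity or raising the rank. The details are in the Appendix.

Taking $m=\lfloor K/2\rfloor+1$ and using Theorem 1 gives the main conclusion.

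**Corollary 1.** *Let $2\le K\le N-1$. The minimum complexity of a model that is exact at order $K$ is $2N+K$ if $K$ is odd. It is $2N+K$ or $2N+K+1$ if $K$ is even. The same holds for semidefinite models.*

One may also ask for a single model that is exact at every order. Orders $K\ge N$ are automatic, since $S_0(N)=\mathbb C^N$. Theorem 1 with $K=N-1$ and Theorem 2 with $m=\lceil N/2\rceil$ give the following.

**Corollary 2.** *Let $N\ge3$. The minimum complexity of a model that is exact at every order is $3N-1$ for even $N$. It is $3N-1$ or $3N$ for odd $N$.*

### C. Comparison With Previous Models

Table I collects the results. For odd $N$, the Hankel-Toeplitz model is exact at every order, by Lemma 6 in the Appendix. It is therefore within one variable of the best model that works for all orders. For a given order $K\le N-1$, its $N$ auxiliary variables can be reduced to at most $K+1$.

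**Table I.** Model complexity at order $K$, for $2\le K\le N-1$.

| Model | Real variables | Exact |
|---|---|---|
| Hankel [4], double Hankel [1] | $2N$ | no |
| PSD-Toeplitz [2] | $4N-1$ | yes |
| Hankel-Toeplitz [6], $N$ odd | $3N$ | yes |
| Single matrix (12), $K\le N/2$ | at most $2N+2K+4\sqrt{2N}$ | yes |
| Windowed model (10)–(11) | $2N+2\lfloor K/2\rfloor+1$ | yes |
| Lower bound for exact models | $2N+K$ | |

## V. Models With a Single PSD Matrix

A *single-matrix model* has one Hermitian-valued map $\mathcal B$, and its cone is $\mathcal C=\{\mathcal B\ge\mathbf 0\}$. Its constraints amount to one factorization $\mathcal B(\mathbf y,\mathbf t)=\mathbf Z\mathbf Z^H$, where $\mathbf Z$ has $K$ columns. The Hankel-Toeplitz model is an example. In this format, the number of auxiliary variables must grow with $N$.

**Theorem 3.** *Let $2\le K\le N/2$. Every single-matrix model that is exact at order $K$ has*

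$$p\ge\max\big\{K,\sqrt{N/2}\big\}.$$

*There is such a model with $p\le2K+4\sqrt{2N}$, whose matrix has size at most $K+2\sqrt{2N}+1$.*

*Proof:* The bound $p\ge K$ is Theorem 1. For the other bound, we first show that $\mathcal B(\mathbf y,\mathbf t)=\mathbf 0$ implies $\mathbf y=\mathbf 0$. Such a $\mathbf y$ belongs to the real subspace

$$V=\{\mathbf v:\ S_0(K)+\mathbb R\mathbf v\subseteq S_0(K)\}\subseteq S_0(K).$$

This subspace is invariant under $v_j\mapsto\phi z^jv_j$ for $|\phi|=|z|=1$. If it is nonzero, averaging over the $N$th roots of unity shows that it contains a coordinate vector. A coordinate vector has at least $\lfloor N/2\rfloor\ge K$ consecutive zeros. A member of $S_0(K)$ with $K$ consecutive zeros vanishes, by invertibility of Vandermonde matrices. So $V=\{\mathbf 0\}$.

For each $\mathbf v\in S_0(1)$, use (2) to choose a PSD matrix $\mathbf G_{\mathbf v}=\mathcal B(\mathbf v,\mathbf t_{\mathbf v})$ of rank at most one. By the preceding paragraph, $\mathbf v$ is a real-linear function of $\mathbf G_{\mathbf v}$. These matrices therefore span a real space of dimension at least $2N$.

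The matrices $\mathbf G_{\mathbf v}+\mathbf G_{-\mathbf v}$ have rank at most two and lie in $\mathcal B(\{\mathbf 0\}\times\mathbb R^p)$. At most $p$ of them span the rest, so all their columns lie in one complex subspace of dimension at most $2p$. By positivity, the columns of every $\mathbf G_{\mathbf v}$ lie there too. Hermitian matrices with this property form a real space of dimension at most $4p^2$. Hence $4p^2\ge2N$.

For the construction, put

$$h=\big\lceil\sqrt{N/2}\,\big\rceil,\qquad n_2=\lfloor(N-K)/h\rfloor\ge1,\qquad n_1=N-(n_2-1)h.$$

Then $K+h\le n_1\le K+2h-1$. Let $\mathbf Y=[y_{u+vh}]$, with $u\in[0,n_1-1]$ and $v\in[0,n_2-1]$. Let $\mathbf T_1,\mathbf T_2$ be variable Hermitian Toeplitz matrices of sizes $n_1,n_2$, and take

$$\mathcal B(\mathbf y,\mathbf t)=\begin{bmatrix}\mathbf T_1&\mathbf Y\\ \mathbf Y^H&\mathbf T_2\end{bmatrix}. \tag{12}$$

We have $p=2n_1+2n_2-2\le2K+4(h-1)+2N/h\le2K+4\sqrt{2N}$, and the matrix has size $p/2+1$. For $\mathbf y=|s|\phi\,\mathbf a(z)$ with $|\phi|=|z|=1$, it can be taken to be $|s|\mathbf w\mathbf w^H$, where $\mathbf w$ stacks the entries $\phi z^u$ and $z^{-vh}$. So (2) holds.

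Suppose (12) is PSD with rank at most $K<n_1$. By the Carathéodory–Fejér theorem [21, Ch. 4.9.2], the range of the singular PSD Toeplitz matrix $\mathbf T_1$ is spanned by $\operatorname{rank}\mathbf T_1$ Vandermonde vectors with distinct poles $z_k$ on the unit circle. By positivity, every column of $\mathbf Y$ lies in this range. Thus $y_j=\sum_ks_k^{(v)}z_k^j$ for the samples in column $v$. Adjacent columns share $n_1-h\ge K$ consecutive samples, so their amplitudes agree. Therefore $\mathbf y\in S_0(K)$. ∎

The term $\sqrt N$ disappears if the rank constraint is placed on a submatrix. In (12), take $h=1$, $n_1=K+1$, $n_2=N-K$ and $\mathbf T_2=n_2t_0\mathbf I$, where $t_0$ is the diagonal entry of $\mathbf T_1$. Bound only the rank of $\mathbf T_1$. Condition (2) still holds, since $n_2t_0\mathbf I$ dominates the rank-one block that it replaces. The exactness proof is unchanged. This gives an exact model with $2K+1$ auxiliary variables, one rank constraint and one LMI of size $N+1$.

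## VI. Extension to Dimension Two and Above

Consider arrays of size $N_1\times\dots\times N_d$, as defined before Lemma 2. The multilevel Toeplitz model [3] has $\prod_r(2N_r-1)$ auxiliary variables. The bounds below do not depend on the array size.

**Theorem 4.** *Let $K\ge2$ and $N_r\ge2K$ for all $r$. Every model that is exact at order $K$ has*

$$p\ge(d+1)\lfloor K/2\rfloor+(K\bmod2).$$

*There is a semidefinite model that is exact at order $K$ with $p=2d\lfloor K/2\rfloor+1$.*

*Proof:* If $p$ is smaller than the stated bound, Lemma 2 puts a signal (4) in $S(K)$. Restrict it to a coordinate axis $r$ with $\beta_r\ne0$. By Lemma 1, the restriction needs $N_r>K$ undamped sinusoids. So the model is not exact.

For the construction, let $m=\lfloor K/2\rfloor+1$. Use one real variable $t_0$ and, for each direction $r$, complex variables $t^{(r)}_1,\dots,t^{(r)}_{m-1}$. Impose three groups of constraints:

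1. Every line of $\mathbf y$ in direction $r$ satisfies (10)–(11) with the variables $t_0,t^{(r)}_n$.
2. For each $r$, the $(K+1)$-row Hankel matrices of all lines in direction $r$, placed side by side, have rank at most $K$.
3. The multilevel Hankel matrix $[y_{u+v}]$, with $u\in[0,K]^d$ and $v\in\prod_r[0,N_r-1-K]$, has rank at most $K$.

For a single sinusoid, all lines in a given direction have the same pole and the same modulus of amplitude. The matrices in the last two groups have rank at most one. So (2) holds.

Let $\mathbf y$ be feasible. By Theorem 2, each line is a sum of at most $K$ undamped sinusoids. The second group gives a nonzero polynomial $g_r$ of degree at most $K$ that annihilates every line in direction $r$ at $N_r-K\ge K$ consecutive shifts. By invertibility of Vandermonde matrices, every pole of every such line is a root of $g_r$.

Let $Z_r$ be the set of roots of $g_r$ on the unit circle. Then $\mathbf y$ lies in the tensor product of the spaces $\operatorname{span}\{\mathbf a(z):z\in Z_r\}$. It is thus a combination of $d$-dimensional sinusoids with poles in $Z_1\times\dots\times Z_d$. Let $\mathbf s$ be its coefficient vector.

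The multilevel Hankel matrix equals $\mathbf A_1\operatorname{diag}(\mathbf s)\mathbf A_2^T$, where $\mathbf A_1,\mathbf A_2$ are Kronecker products of Vandermonde matrices. Both have full column rank, since $|Z_r|\le K$. By the third group, $\mathbf s$ has at most $K$ nonzero entries. ∎

## VII. Conclusion

Among the models of Definition 1, and for $2\le K\le N-1$, keeping $K$ poles on the unit circle requires $K$ auxiliary variables, and $K+1$ suffice. This determines to within one variable how close an exact model can come to the complexity of the double Hankel model.

We have not determined whether $K$ auxiliary variables suffice for even $K$, and a factor of up to two remains in higher dimensions. It is also open whether the optimal count can be reached with a much smaller coupling LMI.

## Appendix: Proof of Theorem 2

Condition (2) was verified in Section IV-A. Let $(\mathbf y,\mathbf t)$ satisfy (10)–(11) with $1\le K\le2m-1$. We must show that $\mathbf y\in S_0(K)$. We extend $L$, establish rules for enlarging a window, use them to cover all samples, and then extract the poles.

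### A. Extension of the Functional

A *box* is a pair $(I,J)$ of nonempty integer intervals, and its *range* is $I+J$. We say that it *contains* the members of $E(I,J)$. Multiplication by $z^\nu$ maps $E(I,J)$ onto $E(I-\nu,J+\nu)$. We call this a *shift*. It preserves the range.

Let $\mathcal N_l\subseteq W_l$ be the null space of the PSD form $L(f\bar g)$ on $W_l$. A *relation* is a function $z^\nu f$ with $\nu\in\mathbb Z$ and $0\ne f\in\mathcal N_l$ for some $l$.

**Lemma 3.** *The functional $L$ extends to all Laurent polynomials so that $\langle f,g\rangle=L(f\bar g)$ is a shift-invariant Hermitian form with the following property. If a box has range in $[-N,2N]$, every relation that it contains is orthogonal to all of $E(I,J)$.*

*Proof:* Let $\mathcal Z$ be the real space of all functions $\operatorname{Re}\sum_{l,w}\xi_{l,w}\bar w$ with $\xi_{l,w}\in\mathcal N_l$. If such a function belongs to $\mathcal P_0$, then $\xi\in X$, and (11) reads

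$$2\lambda L(\pi(\xi))+\gamma t_0\lambda^2\ge0\qquad\text{for all }\lambda\in\mathbb R,$$

where $\gamma$ is the number of pairs $(l,w)$. Hence $L(\pi(\xi))=0$. So $L$ vanishes on $\mathcal Z\cap\mathcal P_0$.

The restriction of $L$ to the real-valued members of $\mathcal P_0$ therefore extends to a real functional on all real-valued Laurent polynomials that vanishes on $\mathcal Z$. Extend it complex-linearly. The resulting form is Hermitian, and it is shift-invariant because $|z|=1$. Using both $f$ and $if$, we get

$$\langle f,w\rangle=0\qquad\text{for all }f\in\mathcal N_l,\ w\in\mathcal R. \tag{13}$$

Now let a box with range in $[-N,2N]$ contain a relation. After a shift, the relation lies in some $\mathcal N_l$. It is nonzero, so one of $I,J$ meets $[0,N-1]$. That interval has at most $3N+1$ elements and so lies in $[-3N,4N]$. The other interval lies in $[-2N,2N]$. All monomials of the box thus belong to $\mathcal R$, and (13) applies. ∎

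The extended form need not be PSD. We next identify boxes on which it is.

### B. Enlarging a Box

Put $m_1=\lceil(K+1)/2\rceil$ and $m_2=\lfloor(K+1)/2\rfloor$. Then $m_1+m_2=K+1$ and $1\le m_1,m_2\le m$. Call a box *good* if $|I|\ge m_1$, $|J|\ge m_2$, and the form is PSD of rank at most $K$ on $E(I,J)$.

A relation is *mixed* if it has nonzero terms of both types $z^{-u}$ and $\phi z^v$. Its *center* is then the midpoint of the range of the smallest box containing it.

**Lemma 4.**

1. *A box with $|I|=m_1$, $|J|=m_2$ and range in $[0,N-1]$ is good and contains a relation.*
2. *Suppose a box with range in $[-N,2N]$ is obtained from a good box by adding one index. If it contains a relation with nonzero coefficient at the new index, then it is good.*
3. *If the range of a good box contains an interval of at least $K$ integers, then some good sub-box has exactly that range.*
4. *If a good box with range in $[0,N-1]$ contains a mixed relation $R$, then it lies in a good box whose range is symmetric about the center of $R$.*

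*Proof:* 1) Let the range be $[n,n+K-1]$, and put $l=\min\{n,N-2m+1\}$. Then

$$0\le n-l\le2m-1-K=(m-m_1)+(m-m_2).$$

So the box of $W_l$ has a sub-box with the same interval sizes and the same range as the given box. The two differ by a shift. By (10), the given box is good. The sub-box spans a space of dimension $K+1$, while $\mathcal N_l$ has codimension at most $K$ in $W_l$. Their intersection supplies a relation.

2) The new space is spanned by the old space and the relation. By Lemma 3, the relation is orthogonal to the new space. Positivity and rank are therefore unchanged.

3) If the range has more than $K$ elements, then $|I|>m_1$ or $|J|>m_2$. Deleting an endpoint of that interval shortens the range at the corresponding end and leaves a good box. Repeat as needed.

4) Write $I=[u_0,u_1]$ and $J=[v_0,v_1]$. Let $([u_0',u_1'],[v_0',v_1'])$ be the smallest box containing $R$. Put

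$$\nu_+=\max\{u_0'-u_0,\ v_1-v_1'\},\qquad\nu_-=\max\{u_1-u_1',\ v_0'-v_0\}.$$

Adjoin the indices of $z^\nu R$ successively for $\nu=1,\dots,\nu_+$, and then for $\nu=-1,\dots,-\nu_-$. During each of the two passes, one of the two parts of $z^\nu R$ stays inside its original interval, by the choice of $\nu_\pm$. Each step thus adds at most one index. That index is an extreme index of $z^\nu R$, so its coefficient is nonzero.

The final box is

$$\big([u_0'-\nu_+,\ u_1'+\nu_-],\ [v_0'-\nu_-,\ v_1'+\nu_+]\big).$$

With $\sigma=\nu_++\nu_-$, its range is $[u_0'+v_0'-\sigma,\ u_1'+v_1'+\sigma]$, which is symmetric about the center of $R$. Since $\sigma\le|I|+|J|-2\le N-1$, all intermediate ranges lie in $[-N,2N]$. By part 2), every intermediate box and the final box are good. ∎

### C. Covering All Samples

**Lemma 5.** *There is a good box with range $[0,N-1]$.*

*Proof:* We show by induction that there is a good box with range $[0,n]$ for every $n\in[K-1,N-1]$. The case $n=K-1$ is Lemma 4(1).

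Let $I=[u_0,u_1]$ and $J=[v_0,v_1]$ form a good box with range $[0,n]$, where $n\le N-2$. Consider

$$I'=[u_1-m_1+1,\ u_1],\qquad J'=[v_1-m_2+2,\ v_1+1].$$

This box has range $[n-K+2,n+1]\subseteq[0,N-1]$. By Lemma 4(1), it is good and contains a relation $R$. Its only index outside $(I,J)$ is $v_1+1\in J'$.

If $R$ has a nonzero coefficient at this index, then $(I,[v_0,v_1+1])$ is good by Lemma 4(2), and we are done. Otherwise both boxes contain $R$, and there are two cases.

Suppose $R$ is not mixed. If it has only terms $z^{-u}$, shift it so that its largest index is $u_1+1$. If it has only terms $\phi z^v$, shift it so that its largest index is $v_1+1$. Lemma 4(2) then adds this index to $(I,J)$, which gives a good box with range $[0,n+1]$.

Suppose $R$ is mixed. Apply Lemma 4(4) to both $(I,J)$ and $(I',J')$. The resulting ranges are symmetric about the same point, so one contains the other. The larger contains both $[0,n]$ and $n+1$. Lemma 4(3) gives a good box with range $[0,n+1]$. ∎

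### D. Extracting the Poles

**Lemma 6.** *If the form $L(f\bar g)$ is PSD of rank at most $K$ on a box with range $[0,N-1]$, then $\mathbf y\in S_0(K)$.*

*Proof:* Shift the box so that $I=[0,u_1]$ and $J=[0,v_1]$. The quotient of $E(I,J)$ by its null space is a Hilbert space of dimension at most $K$. Write $[f]$ for the class of $f$.

Multiplication by $z$ maps the span of $z^{-u}$ ($1\le u\le u_1$) and $\phi z^v$ ($0\le v<v_1$) into $E(I,J)$ and preserves the form. It thus induces an isometry between two subspaces of the quotient. Extend this isometry to a unitary operator $U$ on the quotient. Then $[z^{-u}]=U^{-u}[1]$ for $u\in I$, and $[\phi z^v]=U^v[\phi]$ for $v\in J$. Consequently,

$$y_{u+v}=\langle\phi z^v,z^{-u}\rangle=\big\langle U^{u+v}[\phi],[1]\big\rangle.$$

Every $j\in[0,N-1]$ is of the form $u+v$. Diagonalizing $U$ gives $y_j=\sum_ks_kz_k^j$ with at most $K$ terms and $|z_k|=1$. ∎

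Lemmas 5 and 6 prove Theorem 2.
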